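\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[title,titletoc,toc]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}

\title{Sharp bounds on correlators and critical exponents in quadratic spin chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how slowly two correlators can decay together in a quantum spin chain which is quadratic in the Fermi operators, with real couplings of any range and no spatial symmetry. In every real quasi-free state, in particular in a unique ground state or a Gibbs state, we prove that
$\sum_{j\neq i}|\langle\sigma^x_i\sigma^x_j\rangle|^p\,|\langle\sigma^y_i\sigma^y_j\rangle|^q\leq 1$ whenever $p,q>1$ and $1/p+1/q=1$. Both the constant and the relation between $p$ and $q$ are optimal. Using chains built from the Jacobi ensemble, we deduce that positive numbers $\eta_x,\eta_y$ are the decay exponents of these correlators, measured from a fixed site, if and only if $\sqrt{\eta_x}+\sqrt{\eta_y}>1$. The examples have long-range couplings in general. For isotropic ground states the possible exponents are exactly those above $1/4$, and all occur with nearest neighbour couplings. We obtain corresponding results for the $\sigma^z$ string, and sharp lower bounds for exponents in the bulk.
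\end{abstract}

At a quantum critical point correlations decay as a power of the distance, and the exponents are used to sort systems into universality classes. Exactly solvable models supply particular values of these exponents. They do not tell us which values are impossible. We address that question here for spin chains which are quadratic in the Fermi operators.

The correlators of such chains are determinants \cite{lsm}. For translationally invariant chains they are Toeplitz determinants, and so averages over the unitary group. Hutchinson, Keating and Mezzadri \cite{hkm} applied the generalised Fisher--Hartwig theorem \cite{dik} to $\av{\sigma^x_i\sigma^x_{i+n}}$, $\av{\sigma^y_i\sigma^y_{i+n}}$ and $\av{\sigma^z_i\cdots\sigma^z_{i+n}}$, whose decay exponents we call $\eta_x$, $\eta_y$ and $\eta_z$. For an isotropic chain with $2R$ Fermi points they found that all three equal $R/2$. Hutchinson and Jones \cite{hj} corrected part of the calculation and considered the $\sigma^z$ string in the orthogonal and symplectic classes. Jones and Verresen \cite{jv} treated anisotropic translationally invariant chains. These works all rely on a symbol with finitely many singularities. The general Hamiltonian from which \cite{hkm} starts has no symbol at all.

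Less is known without spatial symmetry. Sims and Warzel \cite{sw} bound the determinants when the fermionic two-point function decays rapidly, as it does in a localised phase. The monogamy inequalities of \cite{kze,neg} need no such assumption, but they concern the fermionic two-point function itself, and not the large determinants which give the spin correlators. Levin \cite{levin} proved that order and disorder parameters exclude one another in gapped chains with Ising symmetry, including interacting ones. We are not aware of an earlier determination of the exponents which a general quadratic chain can have.

We recall the model in Section~\ref{sec:model}. In Section~\ref{sec:ineq} we prove two families of sharp inequalities for its correlators. The proof first uses potential theory to bound a product of correlators by a second difference of an entropy, and then removes the constant by substituting one chain into another. In Section~\ref{sec:exp} we show that the positive exponents which occur for correlations with a fixed site are exactly those with
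\[
\sqrt{\eta_x}+\sqrt{\eta_y}>1,\qquad\text{respectively}\qquad \sqrt{\eta_x}+\sqrt{\eta_z}>1/\sqrt2 .
\]
If the power laws hold between all pairs of sites, then $\sqrt{\eta_x}+\sqrt{\eta_y}\geq\sqrt2$ and $\sqrt{\eta_x}+\sqrt{\eta_z}\geq1$, and every positive pair giving equality occurs. The case $R=1$ of \cite{hkm} is the symmetric point of the first of these two curves, and the critical Ising chain is the symmetric point of the second.

\section{A general class of quadratic spin chains}
\label{sec:model}

We consider $M$ spins on the sites $0,\ldots,M-1$, related by the Jordan--Wigner transformation to Fermi operators $b_j$, with the Hamiltonian of \cite{hkm},
\begin{equation}
\mathcal H=\sum_{j,k}\Big(A_{jk}b_j^\dagger b_k+\frac{\gamma}{2}B_{jk}\big(b_j^\dagger b_k^\dagger-b_jb_k\big)\Big)-2h\sum_j b_j^\dagger b_j .
\label{ham}
\end{equation}
Here $A$ is real symmetric and $B$ is real antisymmetric, and they are otherwise arbitrary. With $\alpha_j=b_j^\dagger+b_j$ and $\bar\alpha_j=b_j^\dagger-b_j$ we have, up to a constant,
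\[
\mathcal H=\frac12\sum_{j,k}L_{jk}\,\bar\alpha_j\alpha_k,\qquad L=A-2h+\gamma B .
\]
Every real matrix $L$ arises in this way. The isotropic case $\gamma=0$ corresponds to symmetric $L$.

By a \emph{quasi-free state} we always mean a real one. That is, it obeys Wick's theorem, $\av{\alpha_j\alpha_k}=-\av{\bar\alpha_j\bar\alpha_k}=\delta_{jk}$, and $G_{jk}=\av{\bar\alpha_j\alpha_k}$ is a real matrix with $\|G\|\leq1$. The Gibbs states of \eqref{ham} are of this kind, and so are the eigenstates obtained by filling its real normal modes. If $L$ is invertible, the ground state is unique and has $G=-L(L^TL)^{-1/2}$ \cite{lsm}.

Write $G[a,b\,|\,c,d]$ for the submatrix with rows $a,\ldots,b$ and columns $c,\ldots,d$. It is known \cite{lsm} that, for $i\leq j$,
\begin{equation}
\begin{aligned}
X_{ij}&:=\big|\av{\sigma^x_i\sigma^x_j}\big|=\big|\det G[i,j-1\,|\,i+1,j]\big|,\\
Y_{ij}&:=\big|\av{\sigma^y_i\sigma^y_j}\big|=\big|\det G[i+1,j\,|\,i,j-1]\big|,\\
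Z_{ij}&:=\big|\av{\sigma^z_i\cdots\sigma^z_j}\big|=\big|\det G[i,j\,|\,i,j]\big|.
\end{aligned}
\label{minors}
\end{equation}
Empty determinants equal $1$, and $X_{ji}=X_{ij}$, $Y_{ji}=Y_{ij}$. Transposing $G$ exchanges $X$ and $Y$.

Every real contraction $G$ is the upper left corner of the orthogonal matrix
\begin{equation}
\begin{pmatrix}G&(1-GG^T)^{1/2}\\(1-G^TG)^{1/2}&-G^T\end{pmatrix}.
\label{dilation}
\end{equation}
Taking $-L$ to be this matrix, we see that any real contraction describes the first half of a chain \eqref{ham} in its unique ground state. Our problem is therefore one about the minors of an arbitrary real contraction.

\section{Correlator inequalities}
\label{sec:ineq}

In this section we prove the following.

\begin{theorem}
\label{thm:main}
Let $p,q>1$ and $1/p+1/q=1$. For every $M$, every quasi-free state and every site $i$,
\begin{align}
\sum_{j\neq i}X_{ij}^{\,p}\,Y_{ij}^{\,q}&\leq\big(1-\av{\sigma^z_i}^2\big)^{(p+q)/2},\label{xy}\\
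\sum_{j\geq i}X_{ij}^{\,2p}\,Z_{ij}^{\,2q}&\leq1.\label{xz}
\end{align}
\end{theorem}

By transposition, \eqref{xz} also holds with $Y$ in place of $X$. Equality holds in \eqref{xy} for every orthogonal $2\times2$ matrix $G$, and in \eqref{xz} for $G=1$. In a unique isotropic ground state $X=Y$, and \eqref{xy} gives
\[
\sum_{j\neq i}\av{\sigma^x_i\sigma^x_j}^4\leq1 .
\]
The restriction to quasi-free states cannot be dropped: the permutation symmetric state with zero magnetisation has $X_{ij}=Y_{ij}>1/2$ for all $i\neq j$.

\subsection{An entropy}

Let
\[
T=\begin{pmatrix}0&G\\G^T&0\end{pmatrix}.
\]
This is a real symmetric contraction with two indices for each site $j$, namely $r_j$ for row $j$ of $G$ and $c_j$ for column $j$. For sets of indices $J,J'$ we write $T_{JJ'}$ for the corresponding submatrix, and $T_J=T_{JJ}$. Define
\[
S(J)=\operatorname{tr}\Phi(T_J),\qquad \Phi(t)=\int_0^1(1-\tau^2)\log\frac{1-\tau^2t^2}{1-\tau^2}\,d\tau .
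\]
This is a variant of the entanglement entropy, which was expressed through the characteristic polynomial of $T_J$ in \cite{jk,km}.

From $\log(1+x)\leq x$ we get $0\leq\Phi(t)\leq(1-t^2)/3\leq-\frac23\log|t|$ on $[-1,1]$. Hence
\begin{equation}
0\leq S(J)\leq-\tfrac23\log|\det T_J| .
\label{Sdet}
\end{equation}
The sets $\{\Phi>y\}$ are intervals, and they are empty for $y\geq1/3$. By Cauchy interlacing, adding one index $e$ to $J$ changes the number of eigenvalues in an interval by at most one. Integrating over $y$ gives
\begin{equation}
|S(J\cup\{e\})-S(J)|\leq\tfrac13 .
\label{Slip}
\end{equation}

For disjoint sets $E,E',I$ put
\begin{align*}
m(E,E'|I)&=S(E\cup I)+S(I\cup E')-S(E\cup I\cup E')-S(I),\\
R(\lambda)&=T_{EE'}+T_{EI}(\lambda-T_I)^{-1}T_{IE'} .
\end{align*}
We need a quantitative form of Koteljanskii's inequality:
\begin{equation}
m(E,E'|I)\geq\int_{|\lambda|>1}\|R(\lambda)\|^2\,\omega(\lambda)\,d\lambda,\qquad\omega(\lambda)=\frac{\lambda^2-1}{4\lambda^6}.
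\label{kot}
\end{equation}
To see this, fix $0<|\tau|<1$ and let $\Sigma$ be the Schur complement of the block $I$ in $1-\tau T_{E\cup I\cup E'}$. Then $0<\Sigma\leq2$ and $\Sigma_{EE'}=-\tau R(1/\tau)$. With $D=\Sigma_E^{-1/2}\Sigma_{EE'}\Sigma_{E'}^{-1/2}$,
\[
\mu(\tau):=\log\frac{\det\Sigma_E\det\Sigma_{E'}}{\det\Sigma}=-\log\det(1-DD^T)\geq\|D\|^2\geq\frac{\tau^2}{4}\|R(1/\tau)\|^2 .
\]
Since $\Phi(t)$ differs by a constant from $\int_{-1}^1(1-\tau^2)\log(1-\tau t)\,d\tau$, we have $m(E,E'|I)=\int_{-1}^1(1-\tau^2)\mu(\tau)\,d\tau$. The substitution $\lambda=1/\tau$ gives \eqref{kot}.

In particular $m\geq0$. Moreover, moving an index from $E$ or $E'$ into $I$ cannot increase $m$, because of the identity
\[
m(E_1\cup E_2,E'|I)=m(E_1,E'|I\cup E_2)+m(E_2,E'|I).
\]

Let $S[i,j]$ be the value of $S$ on all indices of the sites $i,\ldots,j$, with $S[i,i-1]=0$. For $i<j$ set
\begin{equation}
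m_{ij}=S[i,j-1]+S[i+1,j]-S[i,j]-S[i+1,j-1]\geq0 .
\label{mij}
\end{equation}
The sum over $j$ telescopes, and \eqref{Slip} gives
\begin{equation}
\sum_{j>i}m_{ij}=S[i,i]+S[i+1,M-1]-S[i,M-1]\leq\tfrac43 .
\label{rowsum}
\end{equation}

\subsection{A single pair of sites}

The correlators are minors of $\lambda-T$ at $\lambda=0$, in the middle of the spectrum, whereas \eqref{kot} gives information only for $|\lambda|>1$. We pass from one to the other as in the two-constants theorem of potential theory. The weight we need is constructed in Appendix~\ref{app:weight}.

\begin{lemma}
\label{lem:weight}
Let $0<\beta\leq1/2$ and $\kappa=\frac1{2\beta}-1$. There is a probability density $g\in L^2(\mathbb R)$, positive for $|\lambda|>1$ and $O(\lambda^{-2})$ at infinity, with
\begin{equation}
\int_{|\lambda|>1}g(\lambda)\,d\lambda=1-\beta,
\label{mass}
\end{equation}
whose potential $\mathcal U(z)=\int\log|z-\lambda|\,g(\lambda)\,d\lambda$ satisfies
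\begin{equation}
\mathcal U(z)\geq\log|z|\quad(z\in\mathbb C\setminus\{0\}),\qquad \mathcal U(t)\leq-\kappa\log|t|\quad(t\in[-1,1]\setminus\{0\}).
\label{pot}
\end{equation}
\end{lemma}

\begin{lemma}
\label{lem:pair}
Let $E,E',I$ be disjoint, with $|E|=|E'|=d\in\{1,2\}$, and let $I\subseteq K\subseteq E\cup I\cup E'$ with $\det T_K\neq0$. For $\beta$ and $\kappa$ as above,
\[
|\det T_{E\cup I,\,I\cup E'}|\;|\det T_K|^{\kappa}\leq C_\beta\,m(E,E'|I)^{d(1-\beta)/2},
\]
where $C_\beta$ depends only on $\beta$.
\end{lemma}

\begin{proof}
Let $P(\lambda)=\det(\lambda-T)_{E\cup I,\,I\cup E'}$ and $Q(\lambda)=\det(\lambda-T_K)$. We may assume that $P(0)\neq0$. Factorise both polynomials. Apply the first inequality in \eqref{pot} to the zeros of $P$, and the second to the zeros of the monic polynomial $Q$, which lie in $[-1,1]$. This gives
\begin{equation}
\log|P(0)|+\kappa\log|Q(0)|\leq\int g\log|P/Q|\,d\lambda .
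\label{jensen}
\end{equation}
Let $R'(\lambda)$ be the principal submatrix of $(\lambda-T_K)^{-1}$ on $K\setminus I$. It has size at most $4$. The formulae of Schur and Jacobi give $|P|=|\det R|\,|\det(\lambda-T_I)|$ and $\det R'=\det(\lambda-T_I)/Q$, so that
\[
|P/Q|=|\det R|\,|\det R'| .
\]

Consider first $|\lambda|<1$. By the spectral theorem and the Cauchy--Schwarz inequality, each entry of $R$ or $R'$ has the form
\[
f(\lambda)=w_0+\sum_{l\geq1}\frac{w_l}{\lambda-t_l},\qquad|w_0|\leq1,\quad\sum_{l\geq1}|w_l|\leq1,
\]
with real $w_l$ and $t_l$. Boole's identity \cite{boole} states that, for positive $w_l$, the set on which $|\sum_l w_l/(\lambda-t_l)|>y$ has length $2\sum_l w_l/y$. Treating positive and negative weights separately, we find that $\{|f|>1+y\}$ has length at most $4/y$. Hence $\log^+|f|$, and with it $\log^+|P/Q|$, is bounded in $L^2(-1,1)$ by an absolute constant. Since $g\in L^2$, the interval $(-1,1)$ contributes at most a constant to \eqref{jensen}.

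For $|\lambda|>1$ we have $\|R'\|\leq(|\lambda|-1)^{-1}$, and therefore
\[
\log|P/Q|\leq\frac d2\log\frac{\omega\|R\|^2}{g}+\frac d2\log^+\frac g\omega+4\big|\log(|\lambda|-1)\big| .
\]
The last two terms are integrable against $g$ and do not depend on $T$. For the first, Jensen's inequality, \eqref{mass} and \eqref{kot} give
\[
\int_{|\lambda|>1}g\log\frac{\omega\|R\|^2}{g}\,d\lambda\leq(1-\beta)\log\frac{m(E,E'|I)}{1-\beta}.
\]
Inserting these bounds into \eqref{jensen} proves the lemma.
\end{proof}

We claim that, for $i<j$ and $p,q$ as in Theorem~\ref{thm:main},
\begin{equation}
X_{ij}^{\,p}Y_{ij}^{\,q}+X_{ij}^{\,2p}Z_{ij}^{\,2q}\leq C_p\,m_{ij}.
\label{pointwise}
\end{equation}
In bounding either term we may assume that it is not zero. Put $\beta=1/\max(p,q)$, so that $1+2\kappa=(1-\beta)/\beta$. Let $I_0$ consist of the indices of the sites strictly between $i$ and $j$.

For the first term take $E=\{r_i,c_i\}$, $E'=\{r_j,c_j\}$ and $I=I_0$. The block form of $T$ gives $|P(0)|=X_{ij}Y_{ij}$. If $p\geq2$, choose $K=I_0\cup\{r_i,c_j\}$, for which $|Q(0)|=X_{ij}^2$. Lemma~\ref{lem:pair} then reads
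\[
X_{ij}^{(1-\beta)/\beta}\,Y_{ij}\leq C_\beta\,m_{ij}^{1-\beta},
\]
and we raise this to the power $1/(1-\beta)$. If $p<2$, choose instead $K=I_0\cup\{c_i,r_j\}$, for which $|Q(0)|=Y_{ij}^2$.

For the second term take $E=\{c_i\}$, $E'=\{r_j\}$ and $I=I_0\cup\{r_i,c_j\}$. Then $m(E,E'|I)\leq m_{ij}$ and $|P(0)|=X_{ij}Z_{ij}$. Choose $K=I$ if $p\geq2$, and $K=E\cup I\cup E'$ otherwise, so that $|Q(0)|$ is $X_{ij}^2$ or $Z_{ij}^2$ respectively. Raising the resulting bound to the power $2/(1-\beta)$ completes the proof of \eqref{pointwise}.

\subsection{The sharp constant}

By \eqref{rowsum} and \eqref{pointwise}, the sums over $j>i$ in Theorem~\ref{thm:main} are bounded by a constant depending only on $p$. We remove this constant by a version of the tensor power trick, in which sites of one chain are replaced by copies of another.

\begin{proof}[Proof of \eqref{xy}]
By \eqref{dilation} we may assume that $G$ is orthogonal, as this only adds terms to the sum. Complementary minors of an orthogonal matrix have equal moduli. Thus, for $j<i$, $X_{ji}$ is also given by the minor with rows $i,\ldots,M-1,0,\ldots,j-1$ and columns $i+1,\ldots,M-1,0,\ldots,j$, and similarly for $Y_{ji}$. After a cyclic relabelling we may therefore take $i=0$. Put
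\[
\mathcal S(G)=\sum_{j\geq1}X_{0j}^{\,p}Y_{0j}^{\,q} .
\]
Its supremum over orthogonal matrices of all sizes is finite and positive.

Fix an orthogonal matrix $G'$ on the sites $0,\ldots,n$, and let $\rho=(1-G_{00}'^{\,2})^{1/2}$. We must show that $\mathcal S(G')\leq\rho^{p+q}$. If $\rho=0$, both sides vanish. Otherwise write
\[
G'=\begin{pmatrix}G'_{00}&\rho\,v^T\\ \rho\,u&W\end{pmatrix}
\]
with unit vectors $u,v\in\mathbb R^n$. By orthogonality, $W$ maps $v^\perp$ isometrically onto $u^\perp$. Hence there are orthogonal matrices $U,V$ with first columns $u,v$ such that $Ue_l=WVe_l$ for $l\geq2$. The matrix $U\operatorname{diag}(x,1,\ldots,1)V^T$ agrees with $W$ on $v^\perp$, so for every $x$ it has the form $W+wv^T$.

Now let $G$ be any orthogonal matrix of size $M$. Form a chain with sites $0$ and $(j,l)$, where $1\leq j<M$ and $1\leq l\leq n$, in lexicographic order. Let $\widetilde G$ act as $G$ on the sites $0,(1,1),\ldots,(M-1,1)$ and as the identity on the others. Define the orthogonal matrix
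\[
\widehat G=(1\oplus U\oplus\cdots\oplus U)\,\widetilde G\,(1\oplus V\oplus\cdots\oplus V)^T .
\]
The submatrix defining $X_{0,(j,l)}(\widehat G)$ contains all rows and columns of the blocks $1,\ldots,j-1$. The factors $U,V$ in those blocks, and then the identity entries of $\widetilde G$ there, can be removed without changing the modulus of its determinant. What remains is
\[
\big(G[0,j-1\,|\,1,j]\oplus1_{l-1}\big)\begin{pmatrix}1_{j-1}&0\\0&v^T\\ {*}&W+wv^T\end{pmatrix},
\]
where $v^T$ and $W+wv^T$ are restricted to the columns $1,\ldots,l$, and the latter also to the rows $1,\ldots,l-1$. Row operations remove $wv^T$, and we obtain
\[
X_{0,(j,l)}(\widehat G)=X_{0j}(G)\,X_{0l}(G')/\rho .
\]
The construction is symmetric under transposition, so the same holds for $Y$. Therefore $\mathcal S(\widehat G)=\mathcal S(G)\,\mathcal S(G')/\rho^{p+q}$. Taking the supremum over $G$ gives $\mathcal S(G')\leq\rho^{p+q}$.
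\end{proof}

\begin{proof}[Proof of \eqref{xz}]
Deleting the sites to the left of $i$ and using \eqref{dilation}, we may assume that $i=0$ and that $G$ is orthogonal. Given two orthogonal matrices $G,G'$, form a chain with sites $(j,l)$ in lexicographic order, where $j$ is a site of $G$ and $l$ is a site of $G'$. Let $\widetilde G$ act as $G$ on the sites $(j,0)$ and as the identity on the others, and put $\widehat G=(G'\oplus\cdots\oplus G')\widetilde G$.

Consider the submatrices defining $Z$ and $X$ between the sites $(0,0)$ and $(j,l)$. The row blocks $0,\ldots,j-1$ are complete, so the factors $G'$ and the identity entries in those blocks can again be removed. For $Z$ there remains
\[
\big(1_j\oplus G'[0,l\,|\,0,l]\big)\big(G[0,j\,|\,0,j]\oplus1_l\big).
\]
For $X$ there remains a block triangular matrix with diagonal blocks $G[0,j-1\,|\,1,j]$ and $G'[0,l-1\,|\,1,l]$. Both correlators therefore factorise, and the sum in \eqref{xz} for $\widehat G$ is the product of the sums for $G$ and $G'$. The supremum of this sum is finite, so it is at most $1$.
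\end{proof}

\section{Critical exponents}
\label{sec:exp}

We now find the restrictions which these inequalities place on the exponents, and show that they cannot be improved. There are two cases.

\subsection{Correlations with a fixed site}

We say that a pair $(\eta_x,\eta_y)$ \emph{occurs} if there are constants $0<c<C$ such that, for every $N$, some chain has a quasi-free state and a site $i$ with
\[
c\leq n^{\eta_x}X_{i,i+n}\leq C,\qquad c\leq n^{\eta_y}Y_{i,i+n}\leq C\qquad(1\leq n\leq N).
\]
The definition for $(\eta_x,\eta_z)$ is the same, with $Z$ in place of $Y$.

\begin{theorem}
\label{thm:site}
Let the exponents be positive.
\begin{enumerate}
\item[(i)] The pair $(\eta_x,\eta_y)$ occurs if and only if $\sqrt{\eta_x}+\sqrt{\eta_y}>1$.
\item[(ii)] The pair $(\eta_x,\eta_z)$ occurs if and only if $\sqrt{\eta_x}+\sqrt{\eta_z}>1/\sqrt2$.
\item[(iii)] Every pair with $\eta_x,\eta_y>1/4$ occurs in a nearest neighbour chain in zero field, whose couplings tend to a constant along the chain. This chain is isotropic if $\eta_x=\eta_y$.
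\end{enumerate}
In each case the states can be taken to be unique ground states. In particular, the exponents $\eta_x=\eta_y$ which occur in unique isotropic ground states are exactly those above $1/4$.
\end{theorem}

For necessity, choose $1/p=\sqrt{\eta_x}/(\sqrt{\eta_x}+\sqrt{\eta_y})$. Then
\begin{equation}
p\,\eta_x+q\,\eta_y=\big(\sqrt{\eta_x}+\sqrt{\eta_y}\big)^2 ,
\label{choice}
\end{equation}
and \eqref{xy} requires $\sum_n n^{-p\eta_x-q\eta_y}$ to converge. This is the condition in (i). The condition in (ii) follows from \eqref{xz} in the same way.

For sufficiency we use the Jacobi ensemble, which contains the eigenvalue distributions of the orthogonal and symplectic groups as special cases. For $\delta>0$ let $w_\delta(y)=y^{\delta-1}(1-y)^{1/2}$ on $(0,1)$, and let $P_k^\delta$ be its orthonormal polynomials. The monic polynomials have squared norms \cite{szego}
\[
\mathcal N_k(\delta)=\frac{k!\,\Gamma(k+\frac32)\,\Gamma(k+\delta)\,\Gamma(k+\delta+\frac12)}{\Gamma(2k+\delta+\frac12)\,\Gamma(2k+\delta+\frac32)} .
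\]
The functions $\varphi^\delta_k=P^\delta_k\sqrt{w_\delta}$ form an orthonormal basis of $L^2(0,1)$. For any $\beta>0$, the matrix $O=O(\beta,\delta)$ with entries
\[
O_{jk}=\int_0^1\varphi_j^\delta\,\varphi_k^{\delta+2\beta}\,dy=\int_0^1P_j^\delta\,P_k^{\delta+2\beta}\,w_{\delta+\beta}\,dy,\qquad j,k\geq0,
\]
is therefore orthogonal. Put
\[
\Delta_n=|\det O[0,n-1\,|\,0,n-1]|,\qquad \Theta_n=|\det O[1,n\,|\,0,n-1]| .
\]

\begin{lemma}
\label{lem:jacobi}
The numbers $\Delta_n$ and $\Theta_n$ are positive, and there are $C_1,C_2>0$ such that, as $n\to\infty$,
\[
\Delta_n\sim C_1\,n^{-\beta^2/2},\qquad\Theta_n\sim C_2\,n^{-(1-\beta)^2/2-\delta}.
\]
\end{lemma}

\begin{proof}
Let $\pi_k$ be the monic orthogonal polynomials for $w_{\delta+\beta}$. Expressing both families of polynomials in terms of the $\pi_k$ gives
\[
\Delta_n=\prod_{k=0}^{n-1}\frac{\mathcal N_k(\delta+\beta)}{\sqrt{\mathcal N_k(\delta)\,\mathcal N_k(\delta+2\beta)}} .
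\]
We have $\partial_\delta^2\log\mathcal N_k=1/k+O(k^{-2})$, locally uniformly in $\delta$. The logarithm of the $k$th factor is thus $-\beta^2/(2k)+O(k^{-2})$, which proves the first formula.

Next write $\pi_n=\sum_{j=0}^n\xi_jP_j^\delta$. The vector $\xi$ spans the left kernel of $O[0,n\,|\,0,n-1]$, so by Cramer's rule
\[
\frac{\Theta_n}{\Delta_n}=\left|\frac{\xi_0}{\xi_n}\right|=\frac{\big|\int_0^1\pi_n w_\delta\,dy\big|}{\sqrt{\mathcal N_0(\delta)\,\mathcal N_n(\delta)}} .
\]
Rodrigues' formula reads
\[
\pi_nw_{\delta+\beta}=(-1)^n\frac{\Gamma(n+\delta+\beta+\frac12)}{\Gamma(2n+\delta+\beta+\frac12)}\,\frac{d^n}{dy^n}\Big(y^{n+\delta+\beta-1}(1-y)^{n+1/2}\Big).
\]
We multiply by $y^{-\beta}$ and integrate by parts $n$ times. The boundary terms vanish because $\delta>0$, and we obtain
\[
\Big|\int_0^1\pi_nw_\delta\,dy\Big|=\frac{\Gamma(n+\delta+\beta+\frac12)\,\Gamma(n+\beta)}{\Gamma(2n+\delta+\beta+\frac12)\,\Gamma(\beta)}\cdot\frac{\Gamma(\delta)\,\Gamma(n+\frac32)}{\Gamma(n+\delta+\frac32)} .
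\]
By Stirling's formula this is asymptotic to a constant times $4^{-n}n^{\beta-1/2-\delta}$, while $16^n\mathcal N_n(\delta)$ has a positive limit. The second formula follows.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:site}]
For (i) and (ii) it is enough to find a contraction $G$ on the sites $0,1,2,\ldots$ with the required minors, since \eqref{dilation} turns its finite corners into unique ground states.

(i) Choose $\beta\in(0,1)$ with $\beta<\sqrt{\eta_x}$ and $1-\beta<\sqrt{\eta_y}$. Put $\delta=\eta_y-(1-\beta)^2$ and $\delta'=\eta_x-\beta^2$, and let $O=O(\beta,\delta)$, $O'=O(1-\beta,\delta')$. Define the orthogonal matrix $G$ by
\begin{equation}
G_{2j,2k+1}=O_{jk},\qquad G_{2k+1,2j}=O'_{jk},
\label{interleave}
\end{equation}
with all other entries zero. Separating even and odd sites in \eqref{minors}, and using primes for the minors of $O'$, we get
\[
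X_{0n}=\Delta_{\lceil n/2\rceil}\,\Theta'_{\lfloor n/2\rfloor},\qquad Y_{0n}=\Delta'_{\lceil n/2\rceil}\,\Theta_{\lfloor n/2\rfloor}.
\]
By Lemma~\ref{lem:jacobi} the exponents are $\beta^2+\delta'=\eta_x$ and $(1-\beta)^2+\delta=\eta_y$.

(ii) Let $\eta_-\leq\eta_+$ be the two exponents, and put $\beta=\sqrt{2\eta_-}$ and $\delta=\eta_+-(1-\beta)^2/2$. Then $\delta>0$: for $\beta<1$ this is the hypothesis, and for $\beta\geq1$ it follows from $\eta_+\geq\beta^2/2$. For $O=O(\beta,\delta)$, the sequences $\Delta_n$ and $\Theta_n$ have exponents $\eta_-$ and $\eta_+$. If $\eta_z\leq\eta_x$, take $G=O^T$, so that $Z_{0n}=\Delta_{n+1}$ and $X_{0n}=\Theta_n$. Otherwise, prefix the column $(1,0,0,\ldots)^T$ to $O$ and divide row $0$ by $\sqrt2$. The resulting matrix $G$ has orthonormal rows, and $X_{0n}=\Delta_n/\sqrt2$, $Z_{0n}=\Theta_n/\sqrt2$ for $n\geq1$.

(iii) Here we can take $\beta=1/2$ in (i). Define $L$ by
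\[
L_{2j,2k+1}=-\int_0^1\sqrt y\,\varphi_j^{\delta}\varphi_k^{\delta+1}\,dy,\qquad L_{2k+1,2j}=-\int_0^1\sqrt y\,\varphi_j^{\delta'}\varphi_k^{\delta'+1}\,dy,
\]
with all other entries zero. Multiplication by $\sqrt y$ is positive and injective, so the orthogonal factor in the polar decomposition of $-L$ is the matrix \eqref{interleave}. The first integral equals $\int P_j^\delta P_k^{\delta+1}w_{\delta+1}\,dy$, which vanishes unless $j=k$ or $j=k+1$. The same holds for the second, so only nearest neighbours are coupled. The squares of the two non-zero values of the first integral are
\begin{equation}
\begin{aligned}
\frac{\mathcal N_k(\delta+1)}{\mathcal N_k(\delta)}&=\frac{(k+\delta)(k+\delta+\frac12)}{(2k+\delta+\frac12)(2k+\delta+\frac32)},\\
\frac{\mathcal N_{k+1}(\delta)}{\mathcal N_k(\delta+1)}&=\frac{(k+1)(k+\frac32)}{(2k+\delta+\frac32)(2k+\delta+\frac52)},
\end{aligned}
\label{couplings}
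\end{equation}
and both tend to $1/4$. If $\eta_x=\eta_y$, then $\delta=\delta'$ and $L$ is symmetric.

Finally, the corners $L_M$ of even size $M$ are invertible, so the finite chains have unique ground states. Extended by zero, the symmetric matrices $\left(\begin{smallmatrix}0&L_M\\L_M^T&0\end{smallmatrix}\right)$ converge strongly to a bounded operator with trivial kernel. Their signs then also converge strongly, and so the ground state matrices tend entrywise to $G$. For each $N$ we take $M$ sufficiently large.
\end{proof}

Part (i) shows that the relation between $p$ and $q$ in \eqref{xy} is optimal. If $p,q>0$ and $1/p+1/q>1$, then $\eta_x=q/(p(p+q))$ and $\eta_y=p/(q(p+q))$ form a pair which occurs and has $p\eta_x+q\eta_y=1$. The left side of \eqref{xy} is then unbounded. Halving these exponents and using (ii) gives the same conclusion for \eqref{xz}.

For $\delta=\delta'=1/2$ the couplings \eqref{couplings} are constant. This is the open XX chain, which belongs to the class $Sp(2N)$ of \cite{hkm}, and its exponent from the end site is $3/4$. Other values of $\delta$ add a dimerisation of order $1/k$. That perturbations of this size make surface exponents vary continuously was discovered for the Ising model by Hilhorst and van Leeuwen \cite{hvl}. Theorem~\ref{thm:site} shows that their mechanism already produces every exponent available to an isotropic quadratic chain, whatever its range.

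\subsection{Correlations in the bulk}

If the power laws hold between all pairs of sites, the lower bounds on the exponents are doubled.

\begin{theorem}
\label{thm:bulk}
Let $c$ and the exponents be positive. Suppose that there are quasi-free states and arbitrarily long intervals in which $X_{ij}\geq c(j-i)^{-\eta_x}$ and $Y_{ij}\geq c(j-i)^{-\eta_y}$ for all $i<j$. Then
\[
\sqrt{\eta_x}+\sqrt{\eta_y}\geq\sqrt2 .
\]
With $Z$ and $\eta_z$ in place of $Y$ and $\eta_y$, the conclusion is $\sqrt{\eta_x}+\sqrt{\eta_z}\geq1$. Every positive pair giving equality in either bound is attained, in the limit $M\to\infty$, by the ground state of a translationally invariant chain whose couplings decay faster than any power.
\end{theorem}

\begin{proof}
Let $a\leq t<b$. Summing \eqref{mij} gives
\[
\sum_{a\leq i\leq t<j\leq b}m_{ij}=S[a,t]+S[t+1,b]-S[a,b].
\]
Removing the indices $c_a$ and $r_t$, and using \eqref{Sdet} and \eqref{Slip}, we find $S[a,t]\leq\frac23-\frac43\log X_{at}$. With \eqref{pointwise} this yields
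\begin{equation}
\sum_{a\leq i\leq t<j\leq b}\big(X_{ij}^{\,p}Y_{ij}^{\,q}+X_{ij}^{\,2p}Z_{ij}^{\,2q}\big)\leq C_p'\big(1-\log X_{at}-\log X_{t+1,b}\big).
\label{cut}
\end{equation}
Take both $[a,t]$ and $[t+1,b]$ to have $N$ sites. The right side is $O(\log N)$, and for each $n\leq N$ the left side contains $n$ pairs at distance $n$. Hence $\sum_{n\leq N}n^{1-p\eta_x-q\eta_y}=O(\log N)$, which forces $p\eta_x+q\eta_y\geq2$. The first bound follows from \eqref{choice}, and the second is obtained in the same way.

For equality we use the classical symbol with a single jump, $f(\theta)=e^{i\beta(\pi-\theta)}$ on $(0,2\pi)$, whose Fourier coefficients are $f_l=\sin(\pi\beta)/(\pi(l+\beta))$. For $0<|\beta|<1$, Cauchy's determinant formula gives
\[
\det(f_{j-k})_{j,k=0}^{n-1}=\prod_{k=1}^{n}\frac{\Gamma(k)^2}{\Gamma(k+\beta)\,\Gamma(k-\beta)}\sim C\,n^{-\beta^2},\qquad C>0 .
\]
Now fix $0<\beta<1$. Replacing $l$ by $l-1$ in $f_l$ amounts, up to sign, to replacing $\beta$ by $\beta-1$. The Toeplitz matrix $G$ with symbol $f(\theta)$ therefore has $(\eta_x,\eta_z)=((1-\beta)^2,\beta^2)$. For the symbol $e^{i\theta}f(2\theta)$, each of $X_{0n}$ and $Y_{0n}$ splits into two such determinants, and $(\eta_x,\eta_y)=(2(1-\beta)^2,2\beta^2)$.

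In both cases, let the symbol of $L$ be that of $G$ multiplied by $-\exp(-1/\sin^2\theta)$. It is smooth and has real Fourier coefficients. On a ring of $M$ sites the entries of the ground state matrix are Riemann sums for those of $G$, apart from a contribution $O(1/M)$ from at most two zero modes.
\end{proof}

Thus the exponent $1/2$, the smallest found in \cite{hkm}, cannot be lowered in the bulk of any isotropic quadratic chain. Measured from a fixed site it can be lowered to any value above $1/4$, and no further. In both settings anisotropy allows one of the transverse exponents to fall below the isotropic limit, but only if the other rises by the amount which Theorems~\ref{thm:site} and~\ref{thm:bulk} prescribe. The examples we have given of this last effect use couplings of infinite range. We do not know exactly which pairs occur from a fixed site when the range is bounded.

\newpage
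\begin{appendices}
\section{The weight}
\label{app:weight}

We prove Lemma~\ref{lem:weight}. Put $a=\cos\pi\beta$ and $b=\sin\pi\beta$. For $\operatorname{Im}z>0$ let $\zeta=\sqrt{z^2-a^2}$ with $\operatorname{Im}\zeta>0$, and define
\[
F(z)=1-\frac1{2\pi i\beta}\log\frac{\zeta-b}{\zeta+b},
\]
where the imaginary part of the logarithm lies in $(0,\pi)$. Then
\begin{equation}
0\leq1-\operatorname{Re}F\leq\frac1{2\beta},\qquad\operatorname{Re}F(t+i0)=1\quad\text{for real }|t|>1 .
\label{reF}
\end{equation}
The function $F$ extends analytically to a neighbourhood of $z=0$. There $\zeta=ia$ and the logarithm equals $2\pi i\beta$, so $F(0)=0$. Also, $F$ is continuous up to the real line apart from logarithmic singularities at $\pm1$, and $F(z)=1+O(1/z)$ at infinity. Hence $F(z)/z$ belongs to the Hardy space $H^2$ of the upper half-plane, and so
\[
\frac{F(z)}z=\int\frac{g(\lambda)\,d\lambda}{z-\lambda},\qquad g(\lambda)=-\frac{\operatorname{Im}F(\lambda+i0)}{\pi\lambda}.
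\]
Explicitly, $g=0$ for $|\lambda|<a$, and
\[
g(\lambda)=\frac1{2\pi^2\beta|\lambda|}\log\left|\frac{\sqrt{\lambda^2-a^2}+b}{\sqrt{\lambda^2-a^2}-b}\right|>0\qquad\text{for }|\lambda|>a .
\]
This function lies in $L^2$ and is $O(\lambda^{-2})$. Its integral is $\lim_{y\to\infty}F(iy)=1$.

The potential $\mathcal U$ is continuous on $\mathbb C$ and satisfies $\mathcal U(\bar z)=\mathcal U(z)$. For $\operatorname{Im}z>0$ we have $r\,\partial_r\,\mathcal U(rz)=\operatorname{Re}F(rz)$. By dominated convergence, $\mathcal U(rz)-\log|rz|\to0$ as $r\to\infty$. Therefore
\[
\mathcal U(z)-\log|z|=\int_1^\infty\big(1-\operatorname{Re}F(rz)\big)\frac{dr}r ,
\]
and this extends by continuity to real $z\neq0$. By \eqref{reF} the right side is non-negative. For real $z=t$ with $0<|t|\leq1$, the integrand vanishes when $r>1/|t|$, so the right side is at most $-\frac1{2\beta}\log|t|$. This proves \eqref{pot}.

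It remains to verify \eqref{mass}. The substitution $\sqrt{\lambda^2-a^2}=b\tanh(x/2)$ and an integration by parts give
\[
\int_{-1}^1g\,d\lambda=\frac{\Psi(\pi\beta)}{\pi^2\beta},\qquad\Psi(\theta)=-\frac12\int_0^\infty\log\Big(1-\frac{\sin^2\theta}{\cosh^2(x/2)}\Big)dx .
\]
The function $\Psi$ is continuous on $[0,\pi/2]$ and vanishes at $0$. For $0<\theta<\pi/2$,
\[
\Psi'(\theta)=\int_0^\infty\frac{\sin2\theta}{\cosh x+\cos2\theta}\,dx=2\theta .
\]
Hence $\Psi(\theta)=\theta^2$ and $\int_{-1}^1g\,d\lambda=\beta$, as required. \qed

\end{appendices}

\end{document}
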